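# Limits of Dirichlet sampling for contextual bandits: the best exploration bonus yields $T^{2/3}$ regret

Claude

*Autonomous unpublished manuscript*

*Un coup de dés jamais n'abolira le hasard.*
— Stéphane Mallarmé

## Abstract

Linear Dirichlet sampling (LinDS) plays greedily with respect to a randomly reweighted regression, fitted to the past observations and to a list of artificial ones called the exploration bonus. Saux (2024) conjectured that a suitable bonus yields $\widetilde{\mathcal O}(\sqrt T)$ regret. We disprove this conjecture and determine what the best bonus achieves. For unit variance weights, the optimal worst case regret is $T^{1/2+o(1)}$ in dimension one, $T^{5/8+o(1)}$ in dimension two and $T^{2/3+o(1)}$ in every higher dimension. The lower bounds hold for bonuses of any length and magnitude, even if they depend on the round and on the horizon. In dimension $\lfloor\log^2T\rfloor$, the exponent $2/3$ is already forced by a deterministic sequence of action sets of size at most two.

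## Outline and contributions

In multiarmed bandits with bounded rewards, reweighting each arm's history together with one artificial reward is asymptotically optimal (Riou and Honda, 2020). Baudry et al. (2021) developed this idea into Dirichlet sampling. Saux (2024, Chapter 7) carried it over to linear bandits and, on the strength of a Gaussian approximation, conjectured that LinDS has the same guarantees as linear Thompson sampling.

We show that every bonus fails in one of two ways. A bonus of size $A$ hides the signal carried by short actions, which costs $\sqrt{AT}$. On the other hand, it becomes negligible after about $A^2$ observations in each direction. The estimator can then be biased beyond the reach of the bootstrap, which costs up to $T/A$. The two costs balance at $A=T^{1/3}$.

Section 1 states the results and Section 2 gathers concentration tools. Section 3 proves the lower bounds, and Section 4 constructs a bonus that matches them.

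**Comparison with prior work.** The plain bootstrap can suffer linear regret in multiarmed bandits. Known remedies include forced exploration (Vaswani et al., 2018) and attaching artificial rewards to every observation (Kveton et al., 2019; Wan et al., 2023). Wu et al. (2022) analyse a residual bootstrap for linear bandits with a fixed finite action set. We know of no earlier proved regret bound for LinDS.

The closest negative result is due to Hamidi and Bayati (2020): Gaussian Thompson sampling without variance inflation can have linear regret when $d\gtrsim\log T$. We borrow their trap $\{0,x\}$ and, in Proposition 3.4, their idea of adding up small biases over many coordinates. That adaptive designs can inflate the least squares error by a logarithmic factor goes back to Lai and Wei (1982). Lattimore (2023) proved that the log-determinant confidence bound is tight in continuous time, and Proposition 3.3 uses a discrete construction in the same spirit.

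These results do not settle the conjecture, because a horizon-dependent bonus does restore sublinear regret. Our contribution is a lower bound against all bonuses, together with a matching analysis.

## 1 Weighted bootstrap regression and exploration bonuses

**Setting.** An *instance* consists of a parameter $\theta^\star$, nonempty compact action sets $\mathcal X_t$, all in the unit ball of $\mathbb R^d$, and rewards $Y_t=\langle\theta^\star,X_t\rangle+\eta_t$. The noise satisfies $|\eta_t|\le1$ and is centred conditionally on everything up to the choice of $X_t\in\mathcal X_t$. As in the analysis of Thompson sampling by Agrawal and Goyal (2013), $\mathcal X_t$ may depend on past actions and rewards. The instance is *oblivious* if the action sets are deterministic. The pseudo regret is
$$\mathcal R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_{x\in\mathcal X_t}\langle\theta^\star,x-X_t\rangle .$$

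**Assumption 1.1** (Bootstrap weights). *The weights are independent copies of a fixed random variable $Z>0$ with $\mathbb E[Z]=1$, variance $\sigma^2>0$ and $\mathbb E[e^{\lambda Z}]<\infty$ for some $\lambda>0$.*

This covers exponential weights, which give Dirichlet sampling proper, and the bounded weights of Saux (2024, Assumption 7.2). Both have $\sigma=1$.

**Definition 1.2** (LinDS). *A **bonus** specifies, for each $t\le T$, a deterministic finite list of pairs $(\widetilde X^t_i,\widetilde Y^t_i)\in\mathbb R^d\times\mathbb R$. At round $t$, LinDS draws fresh weights $Z_s,Z'_i$, computes*
$$\widetilde\theta_t\in\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \sum_{s<t}Z_s\big(Y_s-\langle\theta,X_s\rangle\big)^2+\sum_iZ'_i\big(\widetilde Y^t_i-\langle\theta,\widetilde X^t_i\rangle\big)^2,$$
*and plays $X_t\in\operatorname{argmax}_{x\in\mathcal X_t}\langle\widetilde\theta_t,x\rangle$. Ties are broken arbitrarily.*

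This is Algorithm 6 of Saux (2024) with the quadratic loss. We take its projection step to be the Euclidean projection on a centred ball, which does not change the action. Conjecture 7.9 there asserts that some bonus, constant in $t$, gives $\mathcal R_T=\widetilde{\mathcal O}(d^{3/2}\sqrt T)$ with probability $1-\delta$, and $\widetilde{\mathcal O}(\sqrt{dT\log K})$ when there are at most $K$ actions per round.

### Main results

We write *w.h.p.* for "with probability tending to one as $T\to\infty$".

**Theorem 1.3** (Optimal regret exponent of LinDS). *Fix $d\ge1$ and define*
$$\mu=\min\Big\{2,\frac{d-1}{\sigma^2}\Big\},\qquad\alpha^\star=\frac{\mu}{2+2\mu},\qquad\gamma^\star=\frac{1+\alpha^\star}{2}.$$

*(i) **Lower bound.** Let $d\ge2$ and $\varepsilon>0$, and choose any bonus for each horizon $T$. There are instances with at most two actions per round on which $\mathcal R_T\ge T^{\gamma^\star-\varepsilon}$ w.h.p.*

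*(ii) **Upper bound.** There is a bonus, depending on $T$ but constant in $t$, such that for every $\varepsilon>0$ we have $\mathcal R_T\le T^{\gamma^\star+\varepsilon}$ w.h.p., uniformly over instances. For $d=1$, the factor $T^\varepsilon$ can be replaced by a power of $\log T$.*

For $\sigma=1$, the exponents are as follows.

| Dimension | Size of the optimal bonus | Regret exponent $\gamma^\star$ |
|---|---|---|
| $d=1$ | polylogarithmic | $1/2$ |
| $d=2$ | $T^{1/4}$ | $5/8$ |
| $d\ge3$ | $T^{1/3}$ | $2/3$ |

**Theorem 1.4** (Oblivious action sets). *Let $d=\lfloor\log^2T\rfloor$. For every weight distribution satisfying Assumption 1.1, both parts of Theorem 1.3 hold with $\gamma^\star=2/3$, and the instances in part (i) can be taken oblivious.*

**Remark 1.5** (The conjecture). Our hard instances have stationary rewards in $[-2,2]$, with zero or Rademacher noise. The quadratic loss has constant curvature, and its gradients form a bounded Lipschitz parametric family with polynomial bracketing numbers. The hypotheses of Conjecture 7.9 therefore hold, and either theorem refutes both of its bounds.

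## 2 Technical detour: weighted sums and self-normalised concentration

**Notations.** Let $L=\log T$. Throughout, $T$ is large and $d\le L^2$. Positive constants $c,C$ depend only on the law of $Z$, on fixed exponents, and on $d$ in statements where $d$ is fixed. Terms $o(1)$ are uniform over bonuses, rounds and histories. We write $e_1,\dots,e_d$ for the canonical basis, $\Phi$ for the standard Gaussian c.d.f., and $\lambda_1\le\lambda_2\le\cdots$ for eigenvalues. Set
$$V_t=\sum_{s<t}X_sX_s^\top,\qquad S_t=\sum_{s<t}\eta_sX_s .$$
Let $\widetilde V_t,\widetilde S_t$ be the same sums reweighted by the $Z_s$ of round $t$. When $V_t$ is invertible, $\Delta_t=V_t^{-1}S_t$ is the least squares error.

The bonus enters only through $\widetilde\Lambda_t=\sum_iZ'_i\widetilde X^t_i\widetilde X^{t\top}_i$ and $\widetilde b_t=\sum_iZ'_i\widetilde Y^t_i\widetilde X^t_i$, since
$$(\widetilde V_t+\widetilde\Lambda_t)\widetilde\theta_t=\widetilde V_t\theta^\star+\widetilde S_t+\widetilde b_t.\tag{1}$$
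We define its **size** $A_t$ by
$$N_t^2=\|\widetilde\Lambda_t\|_F^2+\|\widetilde b_t\|^2,\qquad A_t^2=\mathbb E[N_t^2].$$

We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11). With probability at least $1-1/T$,
$$\|S_t\|^2_{(V_t+I)^{-1}}\le3dL\quad\text{for all }t\le T.\tag{2}$$
Moreover, for $a\ge2$,
$$\sum_{t\le T}\|X_t\|^2_{(V_t+aI)^{-1}}\le2dL.\tag{3}$$

**Lemma 2.1** (Weighted sums). *Let $w_1,\dots,w_n\in\mathbb R^k$, with $k\le T$, and $c_1,\dots,c_n\in\mathbb R$ be deterministic.*

*(i) With probability at least $1-T^{-10}$, $\ \|\sum_i(Z_i-1)w_i\|\le CL(\sum_i\|w_i\|^2)^{1/2}$.*

*(ii) Let $N=\|\sum_iZ_iw_i\|$ and $A^2=\mathbb E[N^2]$. Then $\mathbb P(N\ge A/2)\ge c$ and $\mathbb P(N>CLA)\le T^{-10}$.*

*(iii) If $\sum_ic_i^2=1$, $z\ge1$ and $z^3\max_i|c_i|\le c$, then $\mathbb P(\sum_i(Z_i-1)c_i\ge z)\le2e^{-z^2/(2\sigma^2)}$.*

*Proof of Lemma 2.1.* The function $\psi(\lambda)=\log\mathbb E[e^{\lambda(Z-1)}]$ is smooth on some interval $[-\lambda_0,\lambda_0]$, where $\psi(\lambda)=\sigma^2\lambda^2/2+\mathcal O(|\lambda|^3)$. For (i), normalise the coefficients of each coordinate to have unit Euclidean norm, apply the Chernoff bound at $\pm\lambda_0$, and take a union bound. For (iii), apply the Chernoff bound at $z/\sigma^2$.

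For (ii), note that $A^2=\|\sum_iw_i\|^2+\sigma^2\sum_i\|w_i\|^2$, so the second claim follows from (i). Expanding the fourth moment of the centred sum gives $\mathbb E[N^4]\le CA^4$. The first claim is then the Paley–Zygmund inequality. ∎

The bootstrap variance is driven by the realised noise, which may be much smaller than its bound. We therefore need a version of (2) normalised by the realised noise, with a sharp leading constant.

**Lemma 2.2** (Empirical self-normalised bound). *Fix $d$, let $L^4\le a\le\sqrt T$ and set $H_t=a^2I+\sum_{s<t}\eta_s^2X_sX_s^\top$. With probability at least $1-1/L$, for all $t\le T$,*
$$\|S_t\|_{H_t^{-1}}\le z_T:=\sqrt{(d-1)\log(2T/a^2)}+C\sqrt{\log L}.\tag{4}$$

*Proof of Lemma 2.2.* We use the method of mixtures (Robbins, 1970) with a scale-invariant mixing measure. Let $\kappa=L^{-2}$. For $|u|\le\kappa$ we have $\exp(u-(\frac12+\kappa)u^2)\le1+u$. Hence, for $\|\phi\|\le\kappa$,
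$$M_t(\phi)=\exp\Big(\langle\phi,S_t\rangle-(\tfrac12+\kappa)\sum_{s<t}\eta_s^2\langle\phi,X_s\rangle^2\Big)$$
is a supermartingale. Mix it with the probability density proportional to $\|\phi\|^{-d}$ on $\{1/T\le\|\phi\|\le\kappa\}$, whose normalising constant is at most $CL$. By Ville's inequality, the mixture stays below $L$ with probability at least $1-1/L$.

On this event, fix $t$, drop it from the notation, and suppose $z:=\min\{\|S\|_{H^{-1}},L\}\ge2$. Let $\phi_0=zH^{-1}S/\|S\|_{H^{-1}}$ and consider the half-ellipsoid
$$\{\phi:\ \|\phi-\phi_0\|_H\le1,\ \langle\phi-\phi_0,S\rangle\ge0\},$$
of volume $c/\sqrt{\det H}$. Its points satisfy $\langle\phi,S\rangle\ge z^2$ and $1\le\|\phi\|_H\le z+1$. Since $a^2I\preceq H\preceq2TI$, they also satisfy $1/T\le\|\phi\|\le(z+1)/\sqrt{\lambda_1(H)}\le\kappa$. Restricting the mixture to this set gives
$$L\ge\frac{c}{L(z+1)^d}\Big(\frac{\lambda_1(H)^d}{\det H}\Big)^{1/2}\exp\big(z^2-(\tfrac12+\kappa)(z+1)^2\big).$$
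Therefore $(z-1)^2\le(d-1)\log(2T/a^2)+C\log L$. In particular $z<L$, so $z=\|S\|_{H^{-1}}$. ∎

## 3 Lower bounds for arbitrary bonuses

Fix $\alpha\in(0,1/2)$. Call a round $t\in(T/2,T]$ **large** if $A_t>T^\alpha$ and **small** otherwise. At least $T/4$ rounds are of the same kind, and we treat the two cases in turn. Whenever no action set is specified, it is $\{0\}$, which leaves $V_t$ and $S_t$ unchanged.

### Large bonuses hide the signal

A large bonus need not be noisy: it may act as a pure ridge penalty, which preserves the direction of $\theta^\star$ under an isotropic design. We show that it cannot preserve directions under both an isotropic and a tilted design.

**Proposition 3.1** (Cost of large bonuses). *Let $2\le d\le L^2$ and $0<\varepsilon<\alpha$. If at least $T/4$ rounds are large, there is an oblivious noiseless instance with at most two actions per round on which $\mathcal R_T\ge T^{(1+\alpha)/2-\varepsilon}$ w.h.p.*

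*Proof of Proposition 3.1.* Let $m=\lceil T^{\alpha-\varepsilon}\rceil$, $\kappa=L^{-3}$ and $\tau=\sqrt{\kappa m/T}$.

**A finite family of instances.** A *design* is a pair $(i,k)\in\{1,\dots,d\}\times\{0,1\}$. With $j=i+1$ modulo $d$, set
$$f=\frac{e_i+e_j}{\sqrt2},\qquad D=I+kff^\top,\qquad v=\frac{De_i}{\|De_i\|}.$$
Thus $v=e_i$ if $k=0$, and $v=(3e_i+e_j)/\sqrt{10}$ if $k=1$. In the first rounds, use singletons to force $m$ plays of each basis vector and $km$ plays of $f$. In large rounds, offer $\{\tau v,-\tau v\}$. The parameter is one of
$$\theta^\star=\pm\kappa v\pm v'/2,$$
where $v'$ ranges over a fixed orthonormal basis of $v^\perp$. This gives fewer than $8d^2$ instances, which we run with the same weights.

Say that an instance *errs* at a large round $t$ if $\langle v,\widetilde\theta_t\rangle\langle v,\theta^\star\rangle<0$. An error costs $2\kappa\tau$. Both actions add the same matrix to $V_t$, and $\widetilde S_t=0$. Hence $\widetilde V_t$ depends only on the design and on the weights of round $t$. By (1), errors at different rounds are independent.

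**Some instance errs.** Fix a large round and drop the index $t$. We have $\|V-mD\|\le T\tau^2=\kappa m$ and $\sum_s\|X_sX_s^\top\|_F^2\le(d+2)m$. By Lemma 2.1, with probability at least $c$,
$$N\ge T^\alpha/2\quad\text{and}\quad\|\widetilde V/m-D\|\le2\kappa\ \text{ for every design}.\tag{5}$$
Suppose that (5) holds and no instance errs. For a given design, let $y=(\widetilde V+\widetilde\Lambda)^{-1}v$, $w=\widetilde Vy\ne0$ and $\rho=\langle w,v\rangle$. By (1),
$$\langle v,\widetilde\theta\rangle=\langle w,\theta^\star\rangle+\langle y,\widetilde b\rangle.$$
The four choices of signs in $\theta^\star$ give, for every $v'$,
$$\tfrac12|\langle w,v'\rangle|+|\langle y,\widetilde b\rangle|\le\kappa\rho .$$
It follows that $\rho>0$ and $\|w-\rho v\|\le2\kappa\sqrt d\,\rho$.

Rescale $y$ to $\bar y=m\|De_i\|\,y/\rho$. Since $\|De_i\|\le2$, the vector $(\widetilde V/m)\bar y$ is within $4\kappa\sqrt d$ of $De_i$. Using (5) and the identity $\widetilde\Lambda y=v-w$, we obtain
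$$\|\bar y-e_i\|\le C\kappa\sqrt d,\qquad|\langle\bar y,\widetilde b\rangle|\le m,\qquad\operatorname{dist}(\widetilde\Lambda\bar y,\mathbb Rv)\le m .$$
Hence $|\langle e_i,\widetilde b\rangle|$ and $\operatorname{dist}(\widetilde\Lambda e_i,\mathbb Rv)$ are both at most $m+C\kappa\sqrt d\,N$.

This holds for $k=0$ and $k=1$, and the two lines $\mathbb Rv$ meet at a fixed nonzero angle. Therefore $\|\widetilde\Lambda e_i\|\le C(m+\kappa\sqrt d\,N)$. Summing squares over $i$ gives $N\le C(\sqrt d\,m+\kappa dN)$. Since $\kappa d\le1/L$, we get $N\le CLm$, contradicting (5).

**Conclusion.** At each large round, the error probabilities of the instances sum to at least $c$. Some instance therefore makes at least $cT/d^2$ errors in expectation. By independence and Chebyshev's inequality, it makes at least half as many w.h.p. Its regret is then at least
$$c\kappa\tau T/d^2\ge\sqrt{mT}/L^{9}\ge T^{(1+\alpha)/2-\varepsilon}.\qquad∎$$

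### Small bonuses cannot correct a biased estimator

From now on in this section, the noise is Rademacher, $0<\varepsilon<(1-2\alpha)/5$ and $m=\lceil T^{2\alpha+2\varepsilon}\rceil$. Both remaining constructions begin by forcing $m$ plays of each basis vector, so that $V_t\succeq mI$ afterwards. Define the **score** of an action $x\neq0$ by
$$\zeta_t(x)=\frac{\langle x,\theta^\star+\Delta_t\rangle}{\|x\|_{V_t^{-1}}}.$$

**Lemma 3.2** (Probability of playing an action). *Let $t$ be a small round at which the inequality in (2) holds, and let $\mathcal X_t=\{0,x\}$. The conditional probability $p_t$ of playing $x$ satisfies:*

*(i) $p_t=\Phi(\zeta_t(x)/\sigma)+o(1)$;*

*(ii) $p_t\le2e^{-z^2/(2\sigma^2)}+T^{-9}$ whenever $1\le z\le L$ and $\zeta_t(x)\le-z-1$.*

*Proof of Lemma 3.2.* Drop the index $t$. We have $\|S\|^2_{V^{-1}}\le6dL$, $\sum_s\|X_s\|^2_{V^{-1}}=d$ and $\|X_s\|^2_{V^{-1}}\le1/m$. By Lemma 2.1, outside an event of probability $T^{-9}$,
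$$\|V^{-1/2}(\widetilde V+\widetilde\Lambda)V^{-1/2}-I\|\le CL^2T^{-\varepsilon},\qquad\|\widetilde S\|_{V^{-1}}\le CL^2,\qquad\|\widetilde b-\widetilde\Lambda\theta^\star\|_{V^{-1}}\le CLT^{-\varepsilon}.$$
By (1), $\widetilde\theta-\theta^\star=(\widetilde V+\widetilde\Lambda)^{-1}(\widetilde S+\widetilde b-\widetilde\Lambda\theta^\star)$. Thus $\|\widetilde\theta-\theta^\star-V^{-1}\widetilde S\|_V=o(1)$, and
$$\frac{\langle x,\widetilde\theta\rangle}{\|x\|_{V^{-1}}}=\zeta(x)+\sum_s(Z_s-1)c_s+o(1),\qquad c_s=\frac{\eta_s\langle x,V^{-1}X_s\rangle}{\|x\|_{V^{-1}}}.$$
Here $\sum_sc_s^2=1$ and $\max_s|c_s|\le m^{-1/2}$. The Berry–Esseen theorem gives (i), and Lemma 2.1(iii) gives (ii). ∎

**Proposition 3.3** (Cost of small bonuses). *Fix $d\ge2$. If at least $T/4$ rounds are small, there is an instance with at most two actions per round on which, w.h.p.,*
$$\mathcal R_T\ge T^{\frac12+\frac{\mu(1-2\alpha)}4-3\varepsilon}.$$

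*Proof of Proposition 3.3.* We first steer the error into a poorly explored direction, then offer a good action that this error makes look bad. Set
$$\beta=1-2\alpha-3\varepsilon,\qquad t_0=dm+1,\qquad t_1=\lceil T^{2\alpha+3\varepsilon}\rceil,\qquad g=T^{-\frac12+\frac{\mu\beta}4-\varepsilon}.$$
Since $\mu\le2$, we have $g\sqrt{t_1}\le2T^{-\varepsilon}$.

**Steering the error.** From round $t_0$ on, force a unit vector $X_t$ orthogonal to $\Delta_t$, chosen in the span of eigenvectors for the two smallest eigenvalues of $V_t$. Then $h_t=\|X_t\|^2_{V_t^{-1}}$ satisfies $1/\lambda_2(V_t)\le h_t\le1/m$. Let $Q_t=\|\Delta_t\|^2_{V_t}$. Orthogonality gives the exact recursions
$$\Delta_{t+1}=\Delta_t+\eta_tV_{t+1}^{-1}X_t,\qquad Q_{t+1}=Q_t+\frac{h_t}{1+h_t}.$$
Meanwhile $\log\det V_t$ increases by $\log(1+h_t)\in[h_t/2,h_t]$. As long as steering continues, we deduce that
$$Q_t\ge\Big(1-\frac1m\Big)\log\frac{\det V_t}{m^d},\qquad\sum_{s=t_0}^{t-1}\frac1{\lambda_2(V_s)}\le2dL.\tag{6}$$
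Stop at the first round $n\ge T^{1-\varepsilon}$ with $\lambda_2(V_n)\ge n/\sqrt L$. We have $n\le T/2$, since otherwise the sum in (6) would be at least $(\varepsilon-o(1))L^{3/2}$. The first inequality in (6) yields
$$Q_n\ge((d-1)\beta-o(1))L.\tag{7}$$

**One direction remains poorly explored.** By (6) and monotonicity, $\lambda_2(V_{t_1})\ge(t_1-t_0)/(2dL)$, so $Q_{t_1}\ge(\varepsilon-o(1))L$. During steering, $\Delta_t$ is a martingale whose increments have conditional covariance
$$V_{t+1}^{-1}X_tX_t^\top V_{t+1}^{-1}\preceq V_t^{-1}-V_{t+1}^{-1}.$$
Telescoping gives $\mathbb E\|\Delta_n-\Delta_{t_1}\|^2_{V_{t_1}}\le d$. Hence w.h.p. $\|\Delta_n\|_{V_{t_1}}\ge1$, which implies $\|\Delta_n\|^2\ge1/t_1$. Write $\lambda_j=\lambda_j(V_n)$. Together with (2), this gives w.h.p.
$$\lambda_1\le Q_n/\|\Delta_n\|^2\le6dLt_1,\qquad\lambda_2/\lambda_1\ge T^\varepsilon.\tag{8}$$

Let $u$ be a unit eigenvector for $\lambda_1$, oriented so that $\langle u,\Delta_n\rangle\le0$. Apply the maximal Azuma–Hoeffding inequality to each coordinate and each dyadic interval. It shows that $\|S_t\|^2\le tL^{1/4}$ for all $t\le T$, except with probability $CLe^{-cL^{1/4}}$. Thus w.h.p.
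$$Q_n-\lambda_1\langle u,\Delta_n\rangle^2\le\|S_n\|^2/\lambda_2\le L^{3/4}.\tag{9}$$

**The trap.** So far the construction depends only on the noise. Let $\theta_\perp$ be the component of $\theta^\star$ orthogonal to $u$. If $\theta^\star$ is uniform on the unit sphere, then $\|\theta_\perp\|\ge1/L$ w.h.p. By averaging, we may fix a deterministic unit vector $\theta^\star$ with the same property. If this bound, (8) or (9) fails, offer $\{0\}$ until the end. Otherwise, define
$$w=\big(\lambda_1^{-1/2}-\langle\theta^\star,u\rangle\big)\frac{\theta_\perp}{\|\theta_\perp\|^2},\qquad x=g\sqrt{\lambda_1}\,(u+w),$$
and offer $\{0,x\}$ in every small round.

We have $\langle\theta^\star,x\rangle=g$, $w\perp u$ and $\|w\|\le2L$. By (8), $\|x\|\le1$ and $\sqrt{\lambda_1}\|w\|_{V_n^{-1}}\le2LT^{-\varepsilon/2}$. Combining with (7) and (9),
$$h:=\|x\|^2_{V_n^{-1}}=(1+o(1))g^2,\qquad\frac{\langle x,\Delta_n\rangle}{\sqrt h}\le-\sqrt{((d-1)\beta-o(1))L}.$$

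**The algorithm does not escape.** After $k$ plays of $x$, with noises $\eta'_1,\dots,\eta'_k$, the Sherman–Morrison formula shows that the score of $x$ is
$$g\sqrt{\frac{1+kh}{h}}+\frac{\langle x,\Delta_n\rangle/\sqrt h+\sqrt h\sum_{j\le k}\eta'_j}{\sqrt{1+kh}}.$$
Let $K=1/(Lg^2)=T^{1-\mu\beta/2+2\varepsilon}/L$. By Kolmogorov's inequality, w.h.p. $\sqrt h\,|\sum_{j\le k}\eta'_j|\le1$ for all $k\le K$.

Consider the small rounds before this bound or (2) first fails, and before the number of plays exceeds $K$. In these rounds the score is at most $-\sqrt{((d-1)\beta-o(1))L}$, so Lemma 3.2(ii) gives $p_t\le T^{-\mu\beta/2+o(1)}$. The expected number of plays in these rounds is at most $T^{1-\mu\beta/2+o(1)}$, which is $o(\min\{K,T\})$.

By Markov's inequality, w.h.p. the count never reaches $\min\{K,T/20\}$. Then $\mathcal R_T\ge gT/5$, which exceeds the claimed bound. ∎

### Oblivious action sets

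With more coordinates available, the algorithm's own choices create the bias.

**Proposition 3.4** (Cost of small bonuses, oblivious case). *Let $d=\lfloor L^2\rfloor$. If at least $T/4$ rounds are small, there is an oblivious instance with at most two actions per round on which $\mathcal R_T\ge T^{1-\alpha-2\varepsilon}$ w.h.p.*

*Proof of Proposition 3.4.* Let $\kappa=L^{-1/4}$, $\ell=\lfloor\kappa m\rfloor$, $x=(1,\dots,1)/\sqrt d$ and $\theta^\star=x/\sqrt m$. Divide the first $d\ell$ small rounds into $d$ consecutive blocks of length $\ell$, and offer $\{0,e_i\}$ in block $i$. In the remaining small rounds, offer $\{0,x\}$. Until $x$ is played, $V_t$ is diagonal with entries $V_{t,ii}\in[m,(1+\kappa)m]$.

**Drift of one coordinate.** Let $\xi_i$ be the value of $S_{t,i}/\sqrt m$ just after the initial forced plays. The $\xi_i$ are independent normalised Rademacher sums. For $t$ in block $i$, let $\xi'_t=S_{t,i}/\sqrt m$, so that $\mathbb E[(\xi'_t-\xi_i)^2]\le\kappa$.

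The score of $e_i$ is $(1+o(1))\xi'_t+o(1)$. By (2) and Lemma 3.2(i), $p_t=\Phi(\xi'_t/\sigma)+o(1)$ outside an event of probability $1/T$. Playing $e_i$ changes $\Delta_{t,i}$ by $(\eta_t-\Delta_{t,i})/(V_{t,ii}+1)$. The conditional mean of the increment is therefore
$$-\frac{\sqrt m\,\xi'_t\,p_t}{V_{t,ii}(V_{t,ii}+1)}=-m^{-3/2}\big(F(\xi_i)+E_t\big),\qquad F(\xi)=\xi\,\Phi(\xi/\sigma).$$
Here $\mathbb E|E_t|=o(1)$, because $F$ is Lipschitz and $\xi'_t$ has a bounded second moment.

**Adding up the biases.** The increments are bounded by $2/m$, so their martingale parts have total variance at most $4d/m$. After the last block, with orders understood in probability,
$$\sqrt m\sum_i\Delta_{t,i}=\sum_i\xi_i+\mathcal O_{\mathbb P}(\sqrt d)-\frac\ell m\Big(\sum_iF(\xi_i)+o_{\mathbb P}(d)\Big).$$
The variables $F(\xi_i)$ are independent with variance at most $1$. By the central limit theorem, their mean tends to $(2\pi(1+\sigma^2))^{-1/2}>0$. Since $\kappa d\gg\sqrt d$, the right-hand side is at most $-c\kappa d$ w.h.p. Hence
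$$\zeta_t(x)\le2-c\kappa\sqrt d\le-cL^{3/4}.$$
This score does not change until $x$ is played. By Lemma 3.2(ii) and a union bound, w.h.p. $x$ is never played. The regret is then at least $(T/4-d\ell)/\sqrt m\ge T^{1-\alpha-2\varepsilon}$. ∎

*Proof of the lower bounds in Theorems 1.3 and 1.4.* For Theorem 1.3, take $\alpha=\alpha^\star$, which satisfies
$$\frac{1+\alpha^\star}2=\frac12+\frac{\mu(1-2\alpha^\star)}4=\gamma^\star.$$
One of Propositions 3.1 and 3.3 applies, and $\varepsilon$ is arbitrarily small. For Theorem 1.4, take $\alpha=1/3$ and use Propositions 3.1 and 3.4. ∎

## 4 Regret analysis of LinDS with a calibrated bonus

**Definition 4.1** (Calibrated bonus). *For an even integer $a$, the **calibrated bonus** consists of $a^2/2$ copies of each of the $2d$ pairs $(e_j/\sqrt a,\ \pm\sqrt a)$.*

It combines a ridge penalty $aI$ with a random perturbation of order $a$. In fixed dimension its size is of order $a$.

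**Proposition 4.2** (Pseudo regret upper bound). *Let $L^{10}\le a\le\sqrt T$, and run LinDS with the calibrated bonus on any instance.*

*(i) If $d\le L^2$, then $\mathbb E[\mathcal R_T]\le L^C(\sqrt{aT}+T/a)$.*

*(ii) If $d$ is fixed and $d-1\le2\sigma^2$, then with probability at least $1-3/L$, with $z_T$ as in (4),*
$$\mathcal R_T\le L^C\Big(\sqrt{aT}+\sqrt T\exp\Big(\frac{z_T^2}{4\sigma^2}+Cz_T\Big)\Big).$$

The usual analysis of randomised algorithms multiplies the size of the perturbation by a negative power of the probability of optimism. Part (ii) requires these two costs to add instead, which we achieve by a change of measure.

*Proof of Proposition 4.2.* Fix a round, condition on the past and on the action set, and drop the index $t$. Let $U=V+aI$ and $B=\sqrt{3dL}$. Assume that (2) holds at this round, so that $\|S\|_{U^{-1}}\le B$.

**Linearisation.** Pool the real and artificial observations into one list $(x_i,y_i)$ with weights $Z_i$. Set
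$$\xi_i=(y_i-\langle\theta^\star,x_i\rangle)x_i,\qquad W=\sum_i\xi_i\xi_i^\top,\qquad\widetilde U=\sum_iZ_ix_ix_i^\top.$$
Then $\widetilde U(\widetilde\theta-\theta^\star)=\sum_iZ_i\xi_i$. The artificial $\xi_i$ are equal to $(\pm1-\theta^\star_j/a)e_j$, so
$$\sum_ix_ix_i^\top=U,\qquad\sum_i\xi_i=S-a\theta^\star,\qquad\|\xi_i\|\le2,\qquad a^2I\preceq H\preceq W\preceq V+2a^2I.$$
In particular, $\sum_i\|x_i\|^2_{U^{-1}}=d$ and $\sum_i\|\xi_i\|^2_{U^{-1}}\le3da$. By Lemma 2.1(i), there is an event $\mathcal G$ of probability at least $1-2T^{-10}$ on which
$$\|(\widetilde U-U)U^{-1/2}\|_F\le CL^2,\qquad\Big\|\sum_iZ_i\xi_i\Big\|_{U^{-1}}\le CL^2\sqrt a .$$
On $\mathcal G$ we have $\widetilde U\succeq U/2$, and thus
$$\|\widetilde\theta-\theta^\star\|_U\le\omega:=CL^2\sqrt a,\qquad\|(\widetilde U-U)(\widetilde\theta-\theta^\star)\|\le CL^4\sqrt a\le Ca/L.\tag{10}$$
Define random vectors $G$ and $G_0$ by
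$$U(\widetilde\theta-\theta^\star)=S-a\theta^\star+\sigma W^{1/2}G,\qquad G_0=\sigma^{-1}W^{-1/2}\sum_i(Z_i-1)\xi_i.\tag{11}$$
By (10), $\|G-G_0\|\le C/L$ on $\mathcal G$.

**Optimism after removing the error.** Let $x^\star$ be an optimal action, $y=U^{-1}x^\star$ and $\theta^\circ=\widetilde\theta-U^{-1}S$. By (11),
$$\langle x^\star,\theta^\circ-\theta^\star\rangle\ge-a\|y\|+\sigma\langle W^{1/2}y,G\rangle.$$
We have $\|y\|_W\ge a\|y\|$ and $\|W^{-1/2}\xi_i\|\le2/a$. With $c_0=\Phi(-2/\sigma)/8$, the Berry–Esseen theorem gives
$$\mathbb P\big(\langle x^\star,\theta^\circ-\theta^\star\rangle\ge a\|y\|\big)\ge4c_0.\tag{12}$$

**Reduction to a quantile.** This step adapts arguments of Agrawal and Goyal (2013) and Abeille and Lazaric (2017). Let $J(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle$, and choose $q$ such that
$$\mathbb P(J(\widetilde\theta)\le q)\ge1-c_0,\qquad\mathbb P(J(\widetilde\theta)\ge q)\ge c_0 .$$
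Let $X$ be the action played and $\bar h=\mathbb E\|X\|^2_{U^{-1}}$. Any event of probability $p>0$ contains an outcome with $\|X\|_{U^{-1}}\le\sqrt{\bar h/p}$.

Applied to $\{J(\widetilde\theta)\ge q\}\cap\mathcal G$, this yields a fixed action $x'$ with $\|x'\|_{U^{-1}}\le C\sqrt{\bar h}$ and $\langle\theta^\star,x'\rangle\ge q-\omega\|x'\|_{U^{-1}}$. Since $\langle\widetilde\theta,X\rangle\ge\langle\widetilde\theta,x'\rangle$, on $\mathcal G$ we have
$$\langle\theta^\star,X\rangle\ge q-2\omega\|x'\|_{U^{-1}}-\omega\|X\|_{U^{-1}}.$$
Consequently,
$$\mathbb E[r]\le(J(\theta^\star)-q)_++C\omega\sqrt{\bar h}+4T^{-10}.\tag{13}$$

**First bound on $J(\theta^\star)-q$.** The set
$$\mathcal K=\big\{\theta:\ \langle x^\star,\theta-\theta^\star\rangle\ge a\|y\|,\ \ J(\theta+U^{-1}S)\le q\big\}$$
is closed and convex. By (12), $\mathbb P(\theta^\circ\in\mathcal K)\ge3c_0$, so $\mathcal K$ is nonempty. Any of its points shows that $q\ge J(\theta^\star)+a\|y\|+\langle y,S\rangle$. Moreover,
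$$|\langle y,S\rangle|\le B\|x^\star\|_{U^{-1}}\le B\sqrt{\|y\|}\le a\|y\|+B^2/(4a).$$
Hence
$$J(\theta^\star)-q\le B^2/(4a).\tag{14}$$

**Second bound, by change of measure.** Assume now the hypotheses of (ii), and that (4) holds at this round. If $\widetilde\theta\in\mathcal K$, then $\langle\widetilde\theta,X\rangle\ge J(\theta^\star)$ and $\langle\widetilde\theta+U^{-1}S,X\rangle\le q$, so $J(\theta^\star)-q\le B\|X\|_{U^{-1}}$. Therefore
$$J(\theta^\star)-q\le B\sqrt{\bar h\big/\mathbb P(\widetilde\theta\in\mathcal K)}.\tag{15}$$

It remains to bound this probability from below. Let $u=\sigma^{-1}W^{-1/2}S$, so that $\|u\|^2\le z_T^2/\sigma^2\le3L$. By (11), there is a closed convex set $\mathcal K'$ such that
$$\theta^\circ\in\mathcal K\iff G\in\mathcal K',\qquad\widetilde\theta\in\mathcal K\iff G+u\in\mathcal K'.$$
Put $\tau_i=-\sigma^{-1}\langle u,W^{-1/2}\xi_i\rangle$. Then $\sum_i\tau_i^2=\|u\|^2/\sigma^2$ and $\max_i|\tau_i|\le C\|u\|/a$. With $\psi$ as in the proof of Lemma 2.1, define a probability measure $\mathbb P'$ by
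$$\frac{d\mathbb P'}{d\mathbb P}=\prod_ie^{\tau_i(Z_i-1)-\psi(\tau_i)}=\exp\Big(-\langle u,G_0\rangle-\frac{\|u\|^2}2+o(1)\Big).$$
This density has second moment $e^{\|u\|^2+o(1)}\le2T^3$, so $\mathbb P'(\mathcal G)\to1$ by the Cauchy–Schwarz inequality.

Under $\mathbb P'$, the variables $Z_i-1$ are independent, with means $\sigma^2\tau_i+\mathcal O(\tau_i^2)$, variances $\sigma^2+o(1)$ and bounded third absolute moments. Thus $G_0$ has mean $-u+o(1)$ and covariance $I+o(1)$. Also $\sum_i\|W^{-1/2}\xi_i\|^3\le2d/a$. By Lyapunov's theorem, both $G$ under $\mathbb P$ and $G+u$ under $\mathbb P'$ converge in law to $\mathcal N(0,I)$, along any sequence of admissible histories.

In fixed dimension, weak convergence to $\mathcal N(0,I)$ is uniform over convex Borel sets (Ranga Rao, 1962). Hence
$$\mathbb P'(\widetilde\theta\in\mathcal K)\ge\mathbb P(\theta^\circ\in\mathcal K)-o(1)\ge2c_0 .$$
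By Chebyshev's inequality, $\|G_0+u\|\le C$ with $\mathbb P'$-probability at least $1-c_0$. On that event, $d\mathbb P/d\mathbb P'\ge\exp(-\|u\|^2/2-C\|u\|-1)$. We conclude that
$$\mathbb P(\widetilde\theta\in\mathcal K)\ge c\exp\Big(-\frac{z_T^2}{2\sigma^2}-Cz_T\Big).\tag{16}$$

**Summing over rounds.** By (3) and the Cauchy–Schwarz inequality, $\sum_t\mathbb E\sqrt{\bar h_t}\le\sqrt{2dLT}$. Failure of (2) adds at most $2$ to the expected regret, so (13) and (14) give (i).

For (ii), combine (13), (15) and (16) to bound the expected regret over the rounds at which (2) and (4) hold. These conditions are determined by the past, and they hold at every round with probability at least $1-2/L$. Markov's inequality at level $1/L$ concludes the proof. ∎

*Proof of the upper bounds in Theorems 1.3 and 1.4.* If $\mu=2$ or $d=\lfloor L^2\rfloor$, take $a\sim T^{1/3}$ in Proposition 4.2(i) and apply Markov's inequality. If $0<\mu<2$, take $a\sim T^{\alpha^\star}$ in part (ii). The exponential factor is $(T/a^2)^{\mu/4}T^{o(1)}$, so both terms are $T^{\gamma^\star+o(1)}$. If $d=1$, take $a\sim L^{10}$. Then $z_T=C\sqrt{\log L}$ and the bound is $L^C\sqrt T$. ∎

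**Remark 4.3** (The full tradeoff). Fix $d\ge2$ and $\alpha\in(0,1/2)$. Propositions 3.1, 3.3 and 4.2 show that the best regret exponent among bonuses of size $T^{\alpha+o(1)}$ is exactly
$$\max\Big\{\frac{1+\alpha}2,\ \frac12+\frac{\mu(1-2\alpha)}4\Big\}.$$
The bounded or slowly growing bonuses suggested by Saux (2024) have size $T^{o(1)}$. Letting $\alpha\to0$ in Proposition 3.3 shows that their worst case regret is $T^{1-o(1)}$ when $\sigma=1$ and $d\ge3$.

## Conclusion

We have determined the optimal regret exponent of LinDS for every fixed dimension and every weight distribution satisfying Assumption 1.1. The Gaussian approximation behind the conjecture is sound, and our proofs use it. What it produces, however, is Thompson sampling without the growing variance inflation on which the known $\sqrt T$ guarantees rely, and a bonus fixed in advance only partly replaces that inflation.

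Our upper bounds concern the quadratic loss. The fixed-dimension lower bound uses adaptive action sets, and we do not determine the exponent for oblivious ones in fixed dimension. Large bonuses that depend on the observed data are also outside our scope: they can pin $\widetilde\theta_t$ arbitrarily close to any prescribed vector, and so imitate other algorithms.

**Take-home message:**

☞ **Beyond dimension one, no exploration bonus fixed in advance gives LinDS $\sqrt T$ regret.** With Dirichlet weights, the best exponent is $5/8$ in dimension two and $2/3$ from dimension three on.
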